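# Identifiable phylogenetic birth–death models at every sample size

Claude

*Autonomous unpublished manuscript*

**Legried and Terhorst [B. Legried, J. Terhorst, *Proc. Natl. Acad. Sci. U.S.A.* 119, e2119513119 (2022)] stated that birth–death models with $K$ constant pieces and a known sampling fraction are identifiable from trees with more than $8K$ branching events. They later treated piecewise polynomial rates. We prove that the unconditioned likelihood of trees with one branching event identifies a much larger class. The pieces of the death rate may be arbitrary entire functions. Those of the birth rate may come from any family whose members are determined up to scale by their complex zeros, such as the band-limited functions, and this condition on the family is necessary. If the likelihood is conditioned on the number of tips, each model can be confused with at most one other. For piecewise band-limited rates we list these pairs, which are exceptions to the original theorem at every sample size. If three or more tips are instead drawn uniformly from the living population, there are no exceptions and no sampling fraction has to be known. Finally, we settle the identifiability of piecewise constant models with sampling through time.**

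identifiability | birth–death models | phylodynamics | entire functions

> **Significance**
>
> Different histories of speciation and extinction can produce the same distribution of phylogenies, so inference requires a restriction on the rates. We determine exactly which families of entire birth rates provide a sufficient restriction. The answer does not involve the number of parameters or the size of the tree. We also show when conditioning on the number of tips makes a growing population indistinguishable from a declining one.

Time-varying birth–death (BD) processes (1) are a standard model for the phylogenies of species (2) and pathogens (3). Their parameters are not, in general, determined by the distribution of the tree. Stadler (4) found a scaling ambiguity for constant rates. Louca and Pennell (5) found infinite-dimensional classes of "congruent" smooth models, and Louca et al. (6) did the same for samples collected through time.

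One remedy is to observe more, for example sampled ancestors (7) or the number of hidden births on each branch (8). Another is to restrict the rates. Legried and Terhorst (9), abbreviated LT below, took this route for piecewise constant rates, with a sample size that grows with the number of pieces. They did not know whether that sample size was needed, and they left sampling through time open. Their later paper (10), the closest earlier work to ours, proves that distinct piecewise polynomial models with a common sampling fraction are not congruent.

We return to the setting of ref. 9, in which the size of the tree is fixed. This problem is harder than ruling out congruence, because models that are not congruent can agree once the number of tips is conditioned on. For constant rates, this happens through a known symmetry that exchanges birth and death (11, 12). We describe all such coincidences by a Riccati equation, and then study the equation in the complex plane.

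## 1. Preliminaries

Time runs backward from the present, $t=0$, to a fixed origin $\tau_o$, at which there is one lineage. A *BD model* is a tuple $\theta=(\lambda,\mu,\psi,\rho)$. Lineages split at rate $\lambda(t)$, die at rate $\mu(t)$, and are sampled and removed at rate $\psi(t)$. Those alive at the present are sampled independently with probability $\rho\in[0,1]$. We call the model *extant* if $\psi=0$; this is the case studied by LT.

Rates are right-continuous and piecewise continuous on $[0,\tau_o)$, with finitely many pieces and finite one-sided limits. We assume $\inf\lambda>0$ and $\mu,\psi\ge0$. We also assume that sampling continues up to the present, meaning $\rho+\int_0^t\psi>0$ for all $t>0$. We write $r=\lambda-\mu-\psi$. Quantities belonging to a second model $\theta^*$ carry a star.

Let $u(t)$ be the probability that a lineage alive at time $t$ leaves a sample. It satisfies

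$$u'=\psi+ru-\lambda u^2,\qquad u(0)=\rho. \tag{1}$$

Solutions of differential equations are always continuous and piecewise $C^1$. Put

$$\Phi(t)=\exp\int_0^t(r-2\lambda u),\qquad a=\lambda\Phi,\qquad \nu(dy)=\rho\,\delta_0(dy)+\frac{\psi(y)}{\Phi(y)}\,dy .$$

Let $N$ be the number of samples, and order the two daughters of each node of their tree at random. For each ordered shape with $n$ branching events, the joint measure of the branching times $\tau_i$ and tip times $y_j$ is (3, 13, 14)

$$M_n^\theta=\Phi(\tau_o)\prod_{i=1}^n a(\tau_i)\,d\tau_i\prod_{j=1}^{n+1}\nu(dy_j), \tag{2}$$

restricted to the set where every node is older than its daughters. Indeed, an edge from time $t$ to a more recent time $t'$ contributes $\Phi(t)/\Phi(t')$, a branching contributes $\lambda$, and a tip contributes $\psi$ or $\rho$.

We call $M_n^\theta$ the *unconditioned likelihood*. Its total mass is $\mathbb P_\theta(N=n+1)$. The law of the tree given that it has $n+1$ tips is

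$$L_n^\theta=M_n^\theta/\mathbb P_\theta(N=n+1).$$

For an extant model, set $R(t)=\int_0^t r$ and $A(t)=\int_0^t\lambda e^{R}$. Then

$$u=\frac{\rho e^R}{1+\rho A},\qquad \Phi=\frac{e^R}{(1+\rho A)^2}. \tag{3}$$

The pulled birth rate of ref. 5 is $\lambda_p=\lambda u$, with integral $\Lambda_p=\log(1+\rho A)$. Dividing Eq. **2** by $u(\tau_o)$ gives the density conditioned on $N\geq1$,

$$e^{-\Lambda_p(\tau_o)}\prod_{i=1}^n\lambda_p(\tau_i)e^{-\Lambda_p(\tau_i)}. \tag{4}$$

**Definition 1 (identifiability):** A set of models is *identifiable from $M_n$* if distinct members have distinct measures $M_n^\theta$. The same terminology applies to the other likelihoods.

## 2. Results

**A. The Result of Legried and Terhorst (9).** LT work with a likelihood proportional to Eq. **4**. Their theorem 4 reads as follows.

**Theorem (LT).** *Fix $\rho\in(0,1]$. If $n>8K$, then the extant models whose birth and death rates are positive step functions with $K$ pieces are identifiable from trees with $n+1$ tips.*

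This statement needs a qualification, because of the symmetry in refs. 11 and 12. Take $\rho=1$ and compare the constant rates $(\lambda,\mu)=(2b,b)$ and $(\lambda^*,\mu^*)=(b,2b)$. Then $e^{\Lambda_p}=2e^{bt}-1$ and $e^{\Lambda_p^*}=2-e^{-bt}$, so

$$\lambda_pe^{-\Lambda_p}=\frac{2be^{bt}}{(2e^{bt}-1)^2}=2\lambda_p^*e^{-\Lambda_p^*}.$$

The two models have different pulled rates but the same $L_n$ for every $n$. If $b=n\log 2/\tau_o$, even the expressions in Eq. **4** coincide. The step that fails in ref. 9 is proposition 7, whose proof treats the normalizing constant as recoverable from the likelihood. We therefore give results for both $M_n$ and $L_n$. None of them relies on *Theorem (LT)*.

**B. One Branching Event Suffices.** An entire function is called *real* if it is real on $\mathbb R$.

**Definition 2:** A *rate family* is a set $\mathcal A$ of real entire functions that contains the constants and is closed under multiplication by real numbers. It is *zero-determined* if any two nonzero members with the same complex zeros, counted with multiplicity, are proportional.

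The polynomials are zero-determined. For a much larger example, let $\mathcal E$ consist of the real entire functions $f$ such that $|f(t)|\le Ce^{C|t|}$ on $\mathbb C$ for some $C$, and $|f(x)|=O(e^{\delta|x|})$ on $\mathbb R$ for every $\delta>0$. This vector space contains the polynomials, the seasonal terms $t^j\cos(\omega t+\phi)$, and every band-limited function $\int\cos(\omega t+\phi)\,\pi(d\omega,d\phi)$, where $\pi$ is a finite signed measure with compact support.

**Proposition 3.** *The family $\mathcal E$ is zero-determined.*

*Proof:* Let $f,g\in\mathcal E$ be nonzero with the same zeros. Both have order at most one, so Hadamard's factorization theorem (15) gives $g=ce^{\gamma t}f$. The constants $c$ and $\gamma$ are real because $f$ and $g$ are.

Suppose $\gamma\neq0$, and consider $F=e^{\gamma t/2}f=c^{-1}e^{-\gamma t/2}g$. The two expressions show that $F$ decays exponentially at both ends of $\mathbb R$, so its Fourier transform is real analytic. By the Paley–Wiener theorem (15), an entire function of exponential type that is square integrable on $\mathbb R$ has a compactly supported Fourier transform. Hence $F=0$, a contradiction. ■

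**Definition 4:** A function is *piecewise in $\mathcal A$* if there is a finite partition $0=t_0<\dots<t_K=\tau_o$ such that it agrees with a member of $\mathcal A$ on each $[t_{k-1},t_k)$. Let $\mathcal S_{\mathcal A}$ be the set of BD models in which $\lambda$ is piecewise in $\mathcal A$ and $\mu,\psi$ are piecewise entire. Let $\mathcal I_{\mathcal A,\rho}$ be the set of extant models in $\mathcal S_{\mathcal A}$ with sampling fraction $\rho$.

The number and positions of the breakpoints are unrestricted, and may differ between rates and between models. We can now state the main theorem.

**Theorem 5.** *Let $\mathcal A$ be zero-determined, $\rho\in(0,1]$, and $n\ge1$.*

1) *$\mathcal I_{\mathcal A,\rho}$ is identifiable from $M_n$.*

2) *For each $\theta\in\mathcal I_{\mathcal A,\rho}$, at most one other member of $\mathcal I_{\mathcal A,\rho}$ has the same $L_n$. If there is one, it has the same $L_m$ for all $m$.*

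3) *Suppose that $\mathcal A$ is a vector space, and that $\theta\ne\theta^*$ in $\mathcal I_{\mathcal A,\rho}$ have death rates piecewise in $\mathcal A$. Then $L_n^\theta=L_n^{\theta^*}$ if and only if $\mu/\lambda$ equals a single constant $\varepsilon$ on $[0,\tau_o)$, with $\varepsilon>1-\rho$ and $\varepsilon\ne1$, and*

$$\lambda^*=\frac{\mu-(1-\rho)\lambda}{\rho},\qquad \mu^*=\lambda^*+\lambda-\mu. \tag{5}$$

The proof is in *Appendix A*.

*Sketch of proof.* Two models have the same $L_n$ exactly when the trees of one are obtained from those of the other by weighting with $z^N$, for some $z>0$. The change in the rates is governed by a solution $h$ of a Riccati equation (*Proposition 11*). A complex pole of $h$ would force a pole of $\lambda^*$, so $h$ is entire on each piece (*Lemma 12*). It follows that $\lambda$ and $\lambda^*$ have the same zeros and are proportional. The total mass of $M_n$ then forces $z=1$. Without that information, each possible $z\neq1$ gives a value omitted by a fixed nonconstant entire function, and Picard's theorem allows only one. ■

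For $\rho=1$, Eq. **5** exchanges $\lambda$ and $\mu$. For every $\rho$, it reverses the sign of $r=(1-\varepsilon)\lambda$, whose integral is nonzero. Part 3 therefore gives the following.

**Corollary 6.** *Fix $\rho\in(0,1]$ and $n\ge1$. The extant models with $\lambda,\mu$ piecewise in $\mathcal E$ for which $\mu/\lambda$ is nonconstant or $\int_0^{\tau_o}(\lambda-\mu)\ge0$ form a set that is identifiable from $L_n$.*

Thus, apart from the pairs in Eq. **5**, which no sample size separates, the condition $n>8K$ can be replaced by $n\ge1$. The same is true of the condition $n>8K(1+d)$ conjectured in ref. 9 for pieces of degree $d$. The new bound is optimal. For an extant model, $L_0$ is a point mass and $M_0$ is a single number, which cannot determine two constant rates.

**C. Samples of Fixed Size.** The sampling fraction must be known in *Theorem 5* because of the scaling ambiguity in ref. 4. There is, however, another natural way to obtain a tree of given size. Condition on at least $n+1$ lineages being alive at the present, and choose $n+1$ of them uniformly. Let $U_n^{(\lambda,\mu)}$ be the law of their tree. The size of the living population is not observed.

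**Theorem 7.** *Let $\mathcal A$ be zero-determined and $n\ge2$. The pairs $(\lambda,\mu)$ with $\lambda$ piecewise in $\mathcal A$ and $\mu$ piecewise entire are identifiable from $U_n$.*

The proof is in *Appendix B*. Under $L_n$, the unordered branching times of an extant tree are independent (16). Under $U_n$ they are dependent (17, 18), and we show that the strength of the dependence determines the one missing constant.

**D. Sampling Through Time.** Now allow $\psi\ne0$, and let all four parameters be unknown. Two operations leave every $L_n$ unchanged. The first is the familiar *rescaling* (3, 4, 19),

$$\theta_\kappa=\big(\kappa\lambda,\ \mu+(\kappa-1)(\lambda+\psi/\kappa),\ \psi/\kappa,\ \rho/\kappa\big),$$

defined for those $\kappa>0$ that give a BD model. It preserves $r$.

The second applies only if $\rho>0$ and there is a positive constant $z\ne1$ with

$$\mu=(1-\rho+\rho z)\lambda+\frac{1-\rho}{\rho}\psi. \tag{6}$$

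In that case we define the *twin* of $\theta$ to be

$$\theta^\dagger=\Big(z\lambda,\ (\rho+z-\rho z)\lambda+\frac{1-\rho}{\rho}\psi,\ \psi,\ \rho\Big).$$

When $\psi=0$, this is Eq. **5**.

**Theorem 8.** *Let $\mathcal A$ be zero-determined, $n\ge1$, and $\theta\in\mathcal S_{\mathcal A}$. Let $[\theta]$ be the set of models in $\mathcal S_{\mathcal A}$ with the same $L_n$ as $\theta$.*

1) *If $\theta^*\in\mathcal S_{\mathcal A}$ has $M_n^{\theta^*}=M_n^\theta$, and either $\rho^*=\rho>0$ or $\psi^*(t)=\psi(t)>0$ for some $t$, then $\theta^*=\theta$.*

2) *Suppose the rates of $\theta$ are piecewise constant or, more generally, piecewise polynomial with $\deg\mu,\deg\psi\le\deg\lambda$ on each piece. Then $[\theta]$ consists exactly of the rescalings of $\theta$ and, if it has a twin, the rescalings of $\theta^\dagger$.*

3) *Suppose the rates of $\theta$ are polynomials of degree at most $d$ on some interval $[0,t_1)$. Up to rescaling, $[\theta]$ has at most $d+2$ members, and at most $\lceil (d+2)/2\rceil$ if $\rho=0$.*

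The proof is in *Appendix C*. Part 2 answers the question about sampling through time raised in ref. 9. If $\rho=0$, there is no twin, so trees with two tips determine a piecewise constant model up to the single number $\kappa$. That number is fixed by the value at any one time of $\lambda$, $\mu$, $\mu+\psi$, or a positive $\psi$, since each is strictly monotone in $\kappa$. By part 3, the same conclusion holds if the rates are constant only on an arbitrarily short recent interval.

The degree condition in part 2 cannot be dropped. With $\tau_o=1$, the models

$$(4,\ 3-2t,\ 1,\ 0)\qquad\text{and}\qquad(2,\ 1+2t,\ 1,\ 0)$$

have the same $L_n$ for every $n$. To check this, take $z=G=1/2$ and $h=t/2$ in *Proposition 11*.

**E. The Condition on Zeros Is Necessary.** The next result shows that *Theorem 5*, part 1, and *Theorem 7* hold for a rate family if and only if it is zero-determined.

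**Theorem 9.** *If the rate family $\mathcal A$ is not zero-determined, there are two distinct pairs $(\lambda,\mu)$, with $\lambda$ piecewise in $\mathcal A$ and $\mu$ positive and piecewise entire, whose extant models have the same $M_n$, $L_n$, and $U_n$ for all $n$ and $\rho$.*

*Proof:* Take nonproportional $f,g\in\mathcal A\setminus\{0\}$ with the same zeros. Then $q=g/f$ is entire, nonconstant, and has no zeros. Choose $[x_0,x_2]\subset(0,\tau_o)$ on which $f$ and $q'$ do not vanish, and change signs so that $f,g>0$ there. Choose $x_1\in(x_0,x_2)$ with $q(x_1)^2=q(x_0)q(x_2)$, and set

$$(\lambda,\lambda^*)=\begin{cases}(f,\ g/q(x_0))&\text{on }[x_0,x_1),\\ (g,\ q(x_2)f)&\text{on }[x_1,x_2),\\ (1,1)&\text{elsewhere.}\end{cases}$$

The ratio $G=\lambda^*/\lambda$ is continuous and nonconstant, $G(0)=G(\tau_o)=1$, and $G'/G$ is piecewise entire. Let $\mu$ be a positive constant so large that $\mu^*=\mu+\lambda^*-\lambda+G'/G$ is positive. *Proposition 11*, with $z=1$ and $h=0$, shows that the measures $M_n$ agree for all $n$ and $\rho$. These determine $L_n$ and, by Eq. **11**, also $U_n$. ■

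## 3. Discussion

LT suggested that identifiability comes from finite dimension and limited oscillation. Neither is needed: the band-limited functions with any fixed positive bandwidth already form an infinite-dimensional space, and $\mathcal E$ allows all bandwidths. What matters is that the distribution of the tree reveals the jumps of $\log\lambda$ and the complex zeros of its pieces.

The choice of conditioning has a practical consequence. For an extant model, $L_n$ is the law of $n$ independent draws from one density, so a larger tree estimates that density better but reveals nothing beyond it. If $\mu/\lambda$ is assumed constant, the conditioned likelihood takes identical values at the two models in Eq. **5**, one of which grows while the other declines.

Our results concern distributions and say nothing about the accuracy of estimates. The proofs use analytic continuation, which is unstable, and the statistical lower bounds of ref. 10 still apply. We leave two questions open: whether *Theorem 7* holds for $n=1$, and how large $[\theta]$ can be when $\psi\neq0$ and the most recent rates are not polynomial.

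## Appendix A. Proof of Theorem 5

The first two steps apply to arbitrary BD models. For extant models, the first follows from the known independence of the branching times (16).

**Lemma 10.** *Let $n\ge1$. Then $L_n^\theta=L_n^{\theta^*}$ if and only if $a^*=\alpha a$ and $\nu^*=\beta\nu$ for some constants $\alpha,\beta>0$.*

*Proof:* Sufficiency follows from Eq. **2**. For necessity, fix a caterpillar shape, with branching times $\tau_1>\dots>\tau_n$. Our assumption on sampling gives $\nu([0,t))>0$ for every $t>0$. So, for $0<t<\tau_o$, there is positive probability that the tree has this shape, all branchings are older than $t$, and all tips are younger than $t$. Given this event, each tip time has law $\nu|_{[0,t)}/\nu([0,t))$. This law is the same for both models, and letting $t\uparrow\tau_o$ gives $\nu^*=\beta\nu$.

Now integrate out the tip times in Eq. **2**. The resulting factors are positive, and are proportional between the two models. Hence $\prod_i a^*(\tau_i)/a(\tau_i)$ is almost everywhere constant on the simplex $\tau_1>\dots>\tau_n$, and by symmetry on the whole cube. By Fubini's theorem and right-continuity, $a^*/a$ is constant. ■

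The case $z=1$ of the next result is the congruence relation of refs. 5 and 6. The other values of $z$ arise from conditioning on $N$.

**Proposition 11.** *Let $n\ge1$. Two BD models satisfy $L_n^\theta=L_n^{\theta^*}$ if and only if there are a constant $z>0$ and continuous, piecewise $C^1$ functions $G>0$ and $h$ on $[0,\tau_o]$ such that*

$$\lambda^*=G\lambda,\qquad \psi^*=\frac{z\psi}{G},\qquad \rho^*=\frac{z\rho}{G(0)},\qquad r^*=r-2\lambda h-\frac{G'}{G}, \tag{7}$$

$$h'=(1-z)\psi+rh-\lambda h^2,\qquad h(0)=(1-z)\rho. \tag{8}$$

*In that case,*

$$M_m^{\theta^*}=\frac{z^{m+1}}{G(\tau_o)}\,M_m^\theta\qquad\text{for every }m\ge0. \tag{9}$$

*Proof:* Suppose the laws agree, and take $\alpha,\beta$ from *Lemma 10*. Define

$$z=\alpha\beta,\qquad G=\alpha\Phi/\Phi^*,\qquad v=Gu^*,\qquad h=u-v.$$

Since $G(0)=\alpha$, the first three identities in Eq. **7** restate $a^*=\alpha a$ and $\nu^*=\beta\nu$. The fourth follows from

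$$G'/G=(r-2\lambda u)-(r^*-2\lambda^*u^*)=r-r^*-2\lambda h.$$

Eq. **1** for $\theta^*$ now gives

$$v'=z\psi+(r-2\lambda h)v-\lambda v^2,\qquad v(0)=z\rho. \tag{10}$$

Subtracting this from Eq. **1** for $\theta$, and using $u^2=h^2+2hv+v^2$, yields Eq. **8**.

Conversely, assume Eqs. **7** and **8**. The same subtraction shows that $v=u-h$ satisfies Eq. **10**. By Eq. **7**, $v/G$ then solves Eq. **1** for $\theta^*$, so $u^*=v/G$ by uniqueness. It follows that

$$r^*-2\lambda^*u^*=r-2\lambda u-G'/G,$$

and so $\Phi^*=G(0)\Phi/G$. Therefore $a^*=G(0)a$ and $\nu^*=z\nu/G(0)$. Substituting in Eq. **2** gives Eq. **9**, which implies that all the $L_m$ agree. ■

The next step uses the standard local analysis of Riccati equations near a pole (20).

**Lemma 12.** *Suppose Eqs. **7** and **8** hold, and all rates of both models agree with entire functions on an open interval $J$. Then $h|_J$ extends to an entire function, and the entire extensions of $\lambda|_J$ and $\lambda^*|_J$ have the same zeros, with multiplicity.*

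*Proof:* Use the same letters for the extensions. The functions $G=\lambda^*/\lambda$ and $h=(r-r^*-G'/G)/(2\lambda)$ are meromorphic on $\mathbb C$. By the identity theorem, the differential equation in Eq. **8** holds throughout $\mathbb C$.

Suppose $h$ has a pole of order $k\ge1$ at $w$. Let $j,j^*\ge0$ be the orders of vanishing of $\lambda,\lambda^*$ at $w$. Dividing the differential equation by $h$ gives

$$\lambda h=r+(1-z)\frac{\psi}{h}-\frac{h'}{h}.$$

The right side has a simple pole at $w$ with residue $k$. Comparing orders gives $k=j+1$. On the other hand, $2\lambda h=r-r^*-G'/G$ has residue $j-j^*$ at $w$. Thus $2(j+1)=j-j^*$, or $j^*=-j-2$, which is impossible.

So $h$ is entire. Then $G'/G=r-r^*-2\lambda h$ is entire too, and $G$ has neither zeros nor poles. ■

**Proposition 13.** *Let $\mathcal A$ be zero-determined, and let $\theta,\theta^*\in\mathcal S_{\mathcal A}$ have the same $L_n$ for some $n\geq1$. Then $G$ is a constant $\kappa$, and $h$ is piecewise entire. The model $\theta^*$ is determined by $\theta$, $z$, and $\kappa$. Models with the same $z$ are rescalings of one another, and $z=1$ gives $\theta^*=\theta_\kappa$.*

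*Proof:* Choose a partition that contains the breakpoints of both models. On each interval, *Lemma 12* shows that $h$ is entire and, with *Definition 2*, that $G$ is constant. As $G$ is continuous, it is constant on $[0,\tau_o]$. Eq. **8** determines $h$ from $\theta$ and $z$, and gives $h=0$ when $z=1$. The remaining claims follow from Eq. **7**. ■

*Proof of Theorem 5:* Let $\theta,\theta^*\in\mathcal I_{\mathcal A,\rho}$ have the same $L_n$; this holds in particular if they have the same $M_n$. Since $\rho^*=\rho>0$, Eq. **7** gives $\kappa=z$. So $\theta^*$ is determined by $\theta$ and $z$, and equals $\theta$ exactly when $z=1$.

*Part 1.* Eq. **9** reads $M_n^{\theta^*}=z^nM_n^\theta$. Equality forces $z=1$.

*Part 2.* Suppose $z\ne1$. Since $\psi=0$, Eq. **8** becomes

$$h'=(r-\lambda h)h,\qquad h(0)=(1-z)\rho\neq0.$$

Regard this as a homogeneous linear equation with coefficient $r-\lambda h$. It shows that $h$ does not vanish on $[0,\tau_o]$, and then that the entire extension of $h$ from any piece has no zeros in $\mathbb C$.

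Extend $h$, $R$, and $A$ from the first piece to $\mathbb C$. Direct differentiation gives $(e^R/h)'=\lambda e^R=A'$, so

$$A+\frac{1}{(1-z)\rho}=\frac{e^R}{h}.$$

Hence $A$ omits the value $-1/((1-z)\rho)$. The entire function $A$ is nonconstant and depends only on $\theta$. By Picard's theorem, it omits at most one complex value. So at most one $z\ne1$ is possible. The claim about $L_m$ follows from Eq. **9**.

*Part 3.* Here $z\neq1$. On each piece, $\lambda h=(r-r^*)/2$ belongs to the vector space $\mathcal A$. Since $h$ has no zeros, $\lambda h$ and $\lambda$ have the same zeros, so $h$ is constant on the piece. By continuity, $h\equiv(1-z)\rho$. Eq. **8** then gives $r=\lambda h$, that is,

$$\mu/\lambda=1-\rho+\rho z=:\varepsilon.$$

The conditions $z>0$ and $z\ne1$ are equivalent to $\varepsilon>1-\rho$ and $\varepsilon\ne1$. Eq. **7** gives $\lambda^*=z\lambda$ and $r^*=-r$, which is Eq. **5**.

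Conversely, a pair related by Eq. **5** with such an $\varepsilon$ satisfies *Proposition 11* with $G=z=(\varepsilon+\rho-1)/\rho$ and $h=1-\varepsilon$. ■

*Remark:* Part 1 also holds for the likelihood in Eq. **4**, provided it is known for two different values of $n$. Indeed, by Eq. **9**, the ratio of the two models' likelihoods is a constant multiple of $z^n$.

## Appendix B. Proof of Theorem 7

We begin with the mixture representation of refs. 17 and 18, which is quickly derived. Let $Z$ be the size of the living population and let $k=n+1$. Let $Q_m$ be the law of the tree of $k$ uniformly chosen lineages given $Z=m$. Then

$$M_n^{(\lambda,\mu,0,\rho)}=\sum_{m\ge k}\mathbb P(Z=m)\binom mk\rho^k(1-\rho)^{m-k}Q_m.$$

Since $\int_0^1k\binom mk\rho^{k-1}(1-\rho)^{m-k}\,d\rho=1$, we obtain

$$U_n^{(\lambda,\mu)}\propto\int_0^1M_n^{(\lambda,\mu,0,\rho)}\,\frac{d\rho}{\rho}. \tag{11}$$

Put $c=A(\tau_o)$ and $\sigma=A/c$, and substitute $y=\rho c$. By Eqs. **2** and **3**, the branching times, listed in random order, have density

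$$f(\tau_1,\dots,\tau_n)\propto\int_0^c\frac{1}{(1+y)^2}\prod_{i=1}^n\frac{y\,\sigma'(\tau_i)}{(1+y\sigma(\tau_i))^2}\,dy. \tag{12}$$

This version of the density is right-continuous, so $U_n$ determines it pointwise. Because $n\ge2$, $U_n$ also determines

$$\lim_{t\uparrow\tau_o}\frac{f(0,\dots,0)\,f(t,t,0,\dots,0)}{f(t,0,\dots,0)^2}=\frac{I_0I_2}{I_1^2},\qquad I_j=\int_0^c\frac{y^n\,dy}{(1+y)^{2+2j}}.$$

**Lemma 14.** *The ratio $I_0I_2/I_1^2$ is strictly increasing in $c>0$.*

*Proof:* Put $C=\log(1+c)$ and $g(\xi)=(e^\xi-1)^ne^{-\xi}$, so that $I_j=\int_0^Cg(\xi)e^{-2j\xi}\,d\xi$. With $\varphi(p)=\int_0^Cg(C-v)e^{pv}\,dv$, we have

$$\frac{d}{dC}\log\frac{I_0I_2}{I_1^2}=g(C)\left(\frac1{\varphi(0)}-\frac2{\varphi(2)}+\frac1{\varphi(4)}\right).$$

It is enough to show that $1/\varphi$ is strictly convex. If $V$ has density proportional to $g(C-v)e^{pv}$ on $(0,C)$, then

$$(1/\varphi)''(p)=\frac{2(\mathbb EV)^2-\mathbb EV^2}{\varphi(p)}.$$

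The function $g$ is log-concave on $(0,\infty)$, so $V$ has a log-concave density. Its hazard rate is therefore nondecreasing, and $S(v)=\mathbb P(V>v)$ satisfies $S(v+w)\le S(v)S(w)$ for $v,w\geq0$. The inequality is strict when $v,w<C<v+w$. Integrating over $v,w\ge0$ gives $\mathbb EV^2/2<(\mathbb EV)^2$. ■

It follows that $U_n$ determines $c$. By Eq. **12**, the probability that all branching times are at most $t$ is $B(\sigma(t))/B(1)$, where

$$B(x)=\int_0^c\Big(\frac{yx}{1+yx}\Big)^n\frac{dy}{(1+y)^2}.$$

This function is now known and is strictly increasing, so $U_n$ determines $\sigma$, and hence $A$.

Two pairs with the same $U_n$ therefore satisfy $\lambda e^R=\lambda^*e^{R^*}$. The ratio $\lambda^*/\lambda=e^{R-R^*}$ is continuous and equals one at $t=0$. On each piece of a common partition it extends to an entire function without zeros, so it is constant there by *Definition 2*. Thus $\lambda^*=\lambda$ and $R^*=R$, which gives $\mu^*=\mu$. ■

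## Appendix C. Proof of Theorem 8

We need a classical fact about Riccati equations (20), for which we include a direct proof.

**Lemma 15.** *Let $\lambda\not\equiv0$, $r$, and $\psi$ be polynomials of degree at most $d$, and let $s$ be a constant. Every entire solution of $h'=s\psi+rh-\lambda h^2$ is a polynomial of degree at most $d-\deg\lambda$.*

*Proof:* Suppose $h$ is not a polynomial. Then $H(x)=\max_{|t|=x}|h(t)|$ grows faster than every power of $x$. Choose $c>0$ with $|\lambda(t)|\ge2c$ for large $|t|$. Evaluate the equation at a point where $|t|=x$ and $|h(t)|=H(x)$. For all $x$ beyond some $x_0$ and all $\delta>0$, Cauchy's estimate gives

$$cH(x)^2\le|h'(t)|\le H(x+\delta)/\delta.$$

Define $x_{k+1}=x_k+2/(cH(x_k))$. Then $H(x_{k+1})\ge2H(x_k)$. So the increments of $x_k$ are summable while $H(x_k)\to\infty$, which is impossible for an entire function.

Thus $h$ is a polynomial. If its degree is $e\ge1$, then $\lambda h^2=s\psi+rh-h'$ gives $\deg\lambda+2e\le d+e$. ■

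*Proof of Theorem 8:* Let $\theta^*\in[\theta]$, and take $z,\kappa,h$ from *Proposition 13*.

*Part 1.* Either hypothesis gives $\kappa=z$ in Eq. **7**. Eq. **9** then gives $z^n=1$, so $z=\kappa=1$.

*Part 2.* By *Lemma 15*, $h$ is constant on each piece, so $h\equiv(1-z)\rho$. If $z=1$, then $\theta^*=\theta_\kappa$. Otherwise, Eq. **8** reduces to

$$\psi+\rho r=(1-z)\rho^2\lambda.$$

If $\rho=0$, this says $\psi\equiv0$, contrary to our assumption on sampling. If $\rho>0$, it is Eq. **6**. In that case $r^*=-(1-z)\rho\lambda-\psi/\rho$, which is the net growth rate of $\theta^\dagger$, and Eq. **7** shows that $\theta^*$ is the rescaling of $\theta^\dagger$ by $\kappa/z$.

Conversely, rescalings satisfy *Proposition 11* with $(z,G,h)=(1,\kappa,0)$, and the twin satisfies it with $G=z$ and $h=(1-z)\rho$.

*Part 3.* By *Proposition 13*, it is enough to count the possible values of $s=1-z$. By *Lemma 15*, near $t=0$ the function $h$ is a polynomial of degree at most $d$. Define formal power series $\eta_1,\eta_2,\dots$ in $t$ by

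$$\eta_1'=\psi+r\eta_1,\qquad \eta_1(0)=\rho,$$

$$\eta_m'=r\eta_m-\lambda\sum_{i=1}^{m-1}\eta_i\eta_{m-i},\qquad \eta_m(0)=0\quad(m\ge2).$$

The lowest term of $\eta_1$ is $b_1t^\ell$ with $b_1>0$. Here $\ell=0$ if $\rho>0$. If $\rho=0$, then $\ell\ge1$, and $b_1>0$ because the polynomial $\psi$ is nonzero and is nonnegative for small $t>0$.

By induction, the lowest term of $\eta_m$ is $(-1)^{m-1}b_mt^{m(\ell+1)-1}$, where

$$b_m=\frac{\lambda(0)}{m(\ell+1)-1}\sum_{i=1}^{m-1}b_ib_{m-i}>0\qquad(m\geq2).$$

These orders increase strictly, so $\sum_{m\ge1}s^m\eta_m$ is a well-defined formal series in $t$. It solves Eq. **8**, which has only one formal solution, and so it is the Taylor series of $h$. Its coefficient of $t^{m(\ell+1)-1}$ is a polynomial in $s$ of degree exactly $m$, with coefficients depending only on $\theta$.

Take $m=\lceil(d+2)/(\ell+1)\rceil$. Then $m(\ell+1)-1>d$, so this coefficient must vanish, and at most $m$ values of $s$ are possible. Finally, $m\le d+2$ in all cases, and $m\le\lceil(d+2)/2\rceil$ when $\rho=0$. ■

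**Data, Materials, and Software Availability.** This study uses no data or software.
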